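# Riesz Representer Fitting under All Bregman Divergences at Once: Automatic Covariate Balancing and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Riesz regression (Kato, 2026) fits a Riesz representer under one Bregman divergence, chosen in advance. With the matching link function, the fit balances the basis functions. We show that the divergence need not be chosen. In a compact convex family of divergences, one member has a fit that keeps the balancing property and is at least as good as every other fit *under that other fit's own loss*. For functionals such as the average treatment effect, a limit of such fits handles all convex generators at once. With $p$ arbitrary basis functions and no correctly specified model, its excess risk is at most a constant times
$$\min\Big\{\sqrt{p\log n/n},\ \Lambda p\log n/n+\Lambda^{1/3}n^{-2/3}\Big\},$$
simultaneously for all $\Lambda\in[1,\infty]$ and all normalized generators with curvature at most $\Lambda$. This rate is minimax optimal up to the logarithm. Automatic Neyman orthogonalization then holds with an unknown link function. For nonconvex models such as neural networks, we prove a simultaneous oracle inequality with leading constant one. Up to logarithms, the price of covering all smooth, strongly convex generators is $n^{-2/3}$, and this price is unavoidable even for a model with two elements.

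## 1 Introduction

Debiased estimators of treatment effects, policy effects, and means under covariate shift weight the observations by an estimate of the Riesz representer. Several methods estimate this function directly, including Riesz regression (Chernozhukov et al., 2021), tailored loss minimization (Zhao, 2019), and density ratio matching (Sugiyama et al., 2012).

Kato (2026) unifies these methods as minimization of a Bregman divergence with a convex generator $g$. The central result there, Theorem 4.1, states that the fit balances the basis functions when the link function matches $g$. Theorem 6.1 there deduces efficiency of the weighted outcome average, assuming that the fit is consistent and Donsker and that the regression function is in the span of the basis. Theorems 8.1 and 8.2 give convergence rates for a correctly specified model and a smooth, strongly convex $g$.

All of these results fix $g$, and the choice matters even under exact balance. Let $X$ be uniform on $\{0,1,2\}$, let the basis be $(1,x)$, and let the representer be a density ratio proportional to $(1,2,4)$. For the regression function $\mathbb 1[x=1]$, Kullback–Leibler (KL) weighting converges to the true value $2/7$, while squared-loss weighting converges to $1/3$. If the ratio is proportional to $(1,2,3)$, it is KL weighting that fails. When every model is misspecified, different losses can rank the same candidates in opposite orders, so selecting among fits does not settle the matter.

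This study constructs one fit that serves all losses.

- **Balancing (Section 3).** Theorem 1 extends Kato's Theorem 4.1 from one generator to a family, with the same balancing bound and with optimality under every member. Theorem 2 passes to all convex generators.
- **Orthogonalization (Section 4).** Theorem 3 gives efficiency with an unknown monotone link and a growing basis. Consistency of the weights is proved, and no Donsker condition is assumed.
- **Rates (Section 5).** Theorems 4 and 5 bound the excess risk under all losses simultaneously, without correct specification. Theorem 6 gives lower bounds.

Our approach builds on omniprediction, which seeks one predictor that is good for many losses (Gopalan et al., 2022). The closest result is that of Hu et al. (2025) for regression. For bi-Lipschitz links, they reach excess risk $\varepsilon$ with about $\varepsilon^{-2}$ observations, using a model with many indices. In regression, Theorem 4 needs about $p/\varepsilon+\varepsilon^{-3/2}$ observations and uses one index. Their bound is dimension-free and comes with a fast algorithm, whereas our estimators are defined through fixed points. Appendix A discusses related work further.

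## 2 Setup

We observe $n\ge2$ i.i.d. copies of $W=(\Xi,Y)$, where $Y$ is an outcome and $\Xi$ contains the regressor $X$. We write $P$ for expectation, $P_n$ for the sample average, and $\|\cdot\|_2$ for the $L_2(P)$ norm.

### 2.1 Riesz Representer

Let $\gamma_0(x)=\mathbb E[Y\mid X=x]$. The target is $\theta_0=Pm(\gamma_0)$, where $m(v)=m(\Xi,v)$ is linear in the function $v$. The Riesz representer $\alpha_0$ satisfies $Pm(v)=P[\alpha_0v]$. The Neyman orthogonal score is
$$\psi=m(\gamma_0)+\alpha_0(Y-\gamma_0)-\theta_0 .$$
For a weight function $\alpha$, the empirical and population *imbalances* of $v$ are
$$\widehat B_\alpha(v)=P_n[m(v)-\alpha v],\qquad B_\alpha(v)=P[(\alpha_0-\alpha)v].$$

### 2.2 Bregman Divergence

A *generator* is a differentiable convex function $g$ on an interval. We always write $G=\partial g$, and we put $D_g(b\mid a)=g(b)-g(a)-G(a)(b-a)$. The objective of generalized Riesz regression is
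$$\widehat{\mathrm{BD}}_g(\alpha)=P_n\big[\alpha G(\alpha)-g(\alpha)-m(G(\alpha))\big].$$
Its population version $\mathrm{BD}_g(\alpha)$ equals $PD_g(\alpha_0\mid\alpha)$ up to a constant when $\alpha_0$ takes values in the domain of $g$. Expanding the definitions gives the three-point identity
$$\widehat{\mathrm{BD}}_g(\alpha)-\widehat{\mathrm{BD}}_g(h)=\widehat B_\alpha\big(G(h)-G(\alpha)\big)-P_nD_g(\alpha\mid h).\tag{1}$$
The same identity holds in the population.

As in Kato (2026), a known label $\xi(x)\in\{0,1\}$, such as treatment status, may select a branch. Intervals, generators, and links may all depend on this label. Thus $G(\alpha)$ means $x\mapsto G_{\xi(x)}(\alpha(x))$, and conditions such as monotonicity apply to each branch.

### 2.3 Examples and Assumptions

Theorem 1 allows general linear functionals. The later results use the following conditions.

**Assumption 1.** We have $m(v)=\sum_{k=1}^Kc_kv(X^{(k)})$, where $c_k$ and $X^{(k)}$ are functions of $\Xi$, $|c_k|\le L$, and $P(X^{(k)}\in A)\le L\,P(X\in A)$ for all measurable $A$.

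**Assumption 2.** For a known compact interval $I$ and some $\eta>0$, the values of $\alpha_0$ lie in $I$ at distance at least $\eta$ from its endpoints.

Assumption 1 covers the following problems.

- **Average treatment effect (ATE).** Here $X=(D,Z)$ and $m(v)=v(1,Z)-v(0,Z)$, under strict overlap.
- **Covariate shift.** Here $m(v)=v(\widetilde X)$ for a draw $\widetilde X$ from the target law, with a bounded density ratio. Average policy effects are handled with one draw from each policy.
- **Regression.** Here $m(v)=Tv(X)$ for a bounded variable $T$, and $\alpha_0=\mathbb E[T\mid X]$.

**Notations.** Let $\phi=(\phi_1,\dots,\phi_p)^\top$ be a basis with linear span $V$. Put
$$V_1=\{u\in V:\|u\|_\infty\le1\},\qquad e_n=\frac{p\log n}{n}.$$
Constants $C$ depend only on $K,L,I,\eta$, and the constant $\kappa$ of Section 5.2. When an estimator is not unique, we take any measurable choice that does not use the outcomes. Outer probability is used for suprema where needed.

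## 3 Automatic Covariate Balancing

### 3.1 A Family of Losses

Let $I$ and $U$ be intervals, not necessarily bounded. Let $\mathcal G$ be a nonempty convex set of increasing homeomorphisms $G\colon I\to U$ that is compact under locally uniform convergence. The model with the matching link is
$$\alpha_{G,\beta}=G^{-1}(\phi^\top\beta),\qquad \beta\in\Theta=\{\beta:\phi(x)^\top\beta\in U\text{ for all }x\}.$$
Given a convex penalty $J\colon\mathbb R^p\to\mathbb R$, generalized Riesz regression solves
$$\min_{\beta\in\Theta}\ \widehat{\mathrm{BD}}_g(\alpha_{G,\beta})+J(\beta).\tag{2}$$

**Theorem 1** (Automatic covariate balancing for a family of losses). *Fix a sample. Suppose that:*

*(a) a compact convex set $\mathcal K\subset\Theta$ contains a solution of (2) for every $G\in\mathcal G$;*

*(b) the map $(G,\widetilde G,\beta)\mapsto P_nm(\widetilde G(\alpha_{G,\beta}))$ is continuous on $\mathcal G^2\times\mathcal K$.*

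*Then there are $\widehat G\in\mathcal G$ and a solution $\widehat\beta$ of (2) for $\widehat G$ such that $\widehat\alpha=\alpha_{\widehat G,\widehat\beta}$ has the following properties.*

*(i) If $\widehat\beta$ is interior to $\Theta$, as it is when $U=\mathbb R$, then $\big(\widehat B_{\widehat\alpha}(\phi_j)\big)_{j\le p}\in\partial J(\widehat\beta)$. For $J=\lambda\|\beta\|_a^a/a$ with $a\geq 1$, this gives*
$$\big|P_n[\widehat\alpha\phi_j-m(\phi_j)]\big|\le\lambda|\widehat\beta_j|^{a-1}\qquad(\text{with }0^0=1).$$

*(ii) For every $G\in\mathcal G$ and every $\beta\in\Theta$,*
$$\widehat{\mathrm{BD}}_g(\widehat\alpha)+J(\widehat\beta)+P_nD_g(\widehat\alpha\mid\alpha_{G,\beta})\le\widehat{\mathrm{BD}}_g(\alpha_{G,\beta})+J(\beta).$$

For the proof, see Appendix B. When $\mathcal G$ has one element, (b) is automatic and we recover Theorem 4.1 of Kato (2026), with the transformed features of that theorem as the basis. For a larger family, part (ii) says that $\widehat\alpha$ does at least as well in every problem (2) as the solution of that problem.

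**Examples.** Let $I=U=\mathbb R$, and let $\mathcal G$ contain all $G$ with slopes in $[1/\kappa,\kappa]$ and $|G(0)|\le\kappa$. Assumption 1 gives (b). If $J\ge0$ and $P_n\phi\phi^\top$ is nonsingular, the objectives are uniformly coercive, which gives (a). With $J=0$, balance is then exact.

For the average marginal effect, (b) holds when there is one branch, $\phi$ is continuously differentiable, and $\mathcal G$ is the convex hull of finitely many $C^1$ maps with positive derivatives.

### 3.2 All Losses

We now remove the curvature restrictions. From here on, $I$ is a compact interval of positive length and $\phi$ is bounded.

Call a generator *normalized* if its domain is a compact interval containing $I$ and $|G|\le1$. Any generator on such an interval can be normalized by rescaling. This includes the squared, KL-type, and power generators on compact parts of their domains. The matching model is
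$$\mathcal H_g=\{h:G(h)\in V\}.$$

Restricting the weights to $I$ can prevent exact balance. For $\alpha$ with values in $I$, let $S_l^+$ and $S_l^-$ be the sets on which $\xi=l$ and $\alpha$ equals $\max I$ and $\min I$, respectively. Define
$$\Delta(\alpha)=2\sum_{l\in\{0,1\}}\Big(\big[\widehat B_\alpha(\mathbb 1_{S_l^+})\big]_++\big[-\widehat B_\alpha(\mathbb 1_{S_l^-})\big]_+\Big).$$
This slack is zero if $\alpha$ avoids the endpoints of $I$ at all the points $X_i$ and $X_i^{(k)}$.

**Theorem 2** (Automatic covariate balancing for all losses). *Under Assumption 1, every sample admits a vector $\widehat\beta$ and a nondecreasing link $\widehat\rho\colon\mathbb R\to I$ such that $\widehat\alpha=\widehat\rho(\phi^\top\widehat\beta)$ satisfies*
$$\widehat B_{\widehat\alpha}\big(u-G(\widehat\alpha)\big)\le\Delta(\widehat\alpha)\quad\text{for all }u\in V_1\text{ and all nondecreasing }G\colon I\to[-1,1].\tag{3}$$
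*Consequently:*

*(i) $|\widehat B_{\widehat\alpha}(u)|\le\Delta(\widehat\alpha)\|u\|_\infty$ for all $u\in V$;*

*(ii) $\widehat{\mathrm{BD}}_g(\widehat\alpha)\le\widehat{\mathrm{BD}}_g(h)+\Delta(\widehat\alpha)$ for every normalized $g$ and every $h\in\mathcal H_g$.*

*If Assumption 2 also holds, then $\Delta(\widehat\alpha)\le Ce_n$ with probability at least $1-1/n$.*

We call any such $\widehat\alpha$ a *loss-free Riesz fit*. Its only inputs are the basis and the interval $I$. Appendix B proves existence, and Lemma 2 in Appendix C bounds the slack.

## 4 Automatic Neyman Orthogonalization

Let $\widehat\theta=P_n[\widehat\alpha Y]$ be the Riesz weighted estimator based on a loss-free Riesz fit. The basis may depend on $n$. Consider two conditions.

- **(O)** There are uniformly bounded $v_n\in V$ with $\|\gamma_0-v_n\|_2=O(n^{-1/2})$.
- **(R)** There are $u_n\in V_1$ and a fixed, unknown, continuous nondecreasing $\rho_0\colon[-1,1]\to I$ with $\|\alpha_0-\rho_0(u_n)\|_2\to0$.

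**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $\mathbb E[Y\mid\Xi]=\gamma_0(X)\in L_2(P)$, $\operatorname{Var}(Y\mid\Xi)$ is bounded, and $p\log n=o(\sqrt n)$. Under (O), $\widehat\theta$ is $\sqrt n$-consistent. Under (R), it is consistent. Under both,*
$$\widehat\theta-\theta_0=P_n\psi+o_p(n^{-1/2}),\qquad\text{so}\qquad\sqrt n(\widehat\theta-\theta_0)\xrightarrow{\mathrm d}\mathcal N(0,P\psi^2).$$

*Proof.* We have
$$\widehat\theta-\theta_0-P_n\psi=P_n[(\widehat\alpha-\alpha_0)(Y-\gamma_0)]-\widehat B_{\widehat\alpha}(\gamma_0).\tag{4}$$
Put $a_n^2=P_n(\widehat\alpha-\alpha_0)^2$, which is bounded. Given $\Xi_1,\dots,\Xi_n$, the first term on the right has mean zero and variance $O(a_n^2/n)$.

For $v\in V$ and $f=\gamma_0-v$, Theorem 2(i) gives
$$|\widehat B_{\widehat\alpha}(\gamma_0)|\le\Delta(\widehat\alpha)\|v\|_\infty+\big|P_n[m(f)-\alpha_0f]\big|+a_n(P_nf^2)^{1/2}.\tag{5}$$
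The middle average is centered, with variance at most $C\|f\|_2^2/n$. Under (O), take $v=v_n$. Then (4) is $O_p(n^{-1/2})$, and it is $o_p(n^{-1/2})$ if $a_n=o_p(1)$. Taking $v=0$ shows that $a_n=o_p(1)$ alone implies consistency.

It remains to derive $a_n=o_p(1)$ from (R). Replace $u_n$ by $u_n/2$, rescale $\rho_0$ accordingly, and extend it to a continuous nondecreasing surjection from $[-1,1]$ onto $I$. Let $G$ be a nondecreasing right inverse. The product $(\rho_0(u)-a)(u-G(a))$ is nonnegative. By uniform continuity, for each $\varepsilon>0$ it is bounded away from zero on $\{|\rho_0(u)-a|\ge\varepsilon\}$. Lemma 2(b) gives
$$P\big[(\rho_0(u_n)-\widehat\alpha)(u_n-G(\widehat\alpha))\big]\le B_{\widehat\alpha}(u_n-G(\widehat\alpha))+2\|\alpha_0-\rho_0(u_n)\|_2\le o_p(1).$$
Hence $\|\widehat\alpha-\alpha_0\|_2=o_p(1)$, and Lemma 2(c) gives $a_n=o_p(1)$. ∎

The same weights are therefore efficient under the linear, logistic, exponential, and power links, and under any other continuous monotone link. No condition on the Gram matrix is used. Without such a condition, the restriction on $p$ is necessary up to logarithms for uniform guarantees, as the ATE with $p$ discrete covariate values shows (Zeng et al., 2024).

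## 5 Convergence Rate Analysis

### 5.1 Generalized Linear Models

For $\Lambda\in[1,\infty]$, let $\mathcal C_\Lambda$ be the set of normalized generators whose derivative is $\Lambda$-Lipschitz. Thus $\mathcal C_\infty$ contains every normalized generator. Define the excess risk
$$\mathcal E_g(\alpha)=\mathrm{BD}_g(\alpha)-\inf_{h\in\mathcal H_g}\mathrm{BD}_g(h).$$

**Theorem 4** (Simultaneous oracle inequality). *Under Assumptions 1 and 2, with probability at least $1-1/n$, every loss-free Riesz fit satisfies*
$$\sup_{g\in\mathcal C_\Lambda}\mathcal E_g(\widehat\alpha)\le C\min\Big\{\sqrt{\frac{p\log n}{n}},\ \frac{\Lambda p\log n}{n}+\frac{\Lambda^{1/3}}{n^{2/3}}\Big\}\qquad\text{for all }\Lambda\in[1,\infty].$$

The proof is in Appendix D. It uses neither strong convexity nor correct specification, and the estimator does not depend on $\Lambda$.

### 5.2 RKHS and Neural Networks

Let $\mathcal H$ be any class of functions with values in $I$ that is compact in the supremum norm. It need not be convex. Let $\mathcal G_\kappa$ be the set of maps $G\colon I\to\mathbb R$ with slopes in $[1,\kappa]$ and $G(\min I)=0$. Up to scaling and an irrelevant additive constant, these correspond to the smooth, strongly convex generators in Kato's rate theorems. Let $\mathcal G\subset\mathcal G_\kappa$ be closed and convex, and put $\Omega=\mathcal G\times\mathcal H$.

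For a probability measure $w$ on $\Omega$, define
$$G_w=\int G\,dw(G,h),\qquad \alpha_w(x)=G_w^{-1}\Big(\int G(h(x))\,dw(G,h)\Big).$$
Thus each candidate is averaged on the scale of its own loss. Define the payoff
$$S(G,h;w)=\widehat B_{\alpha_w}\big(G(h)-G(\alpha_w)\big)-\tfrac14P_n(h-\alpha_w)^2 .$$
We call $\widehat w$ an *equilibrium* if it is supported on the maximizers of $S(\cdot,\cdot\,;\widehat w)$.

Let $H(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\Omega$ in the supremum norm. Let $r_n>0$ satisfy
$$\int_0^{r_n}\sqrt{H(\varepsilon)+\log n}\,d\varepsilon\le\sqrt n\,r_n^2 .$$

**Theorem 5** (Arbitrary models). *Under Assumption 1, an equilibrium exists. With probability at least $1-1/n$, every equilibrium estimator $\widehat\alpha=\alpha_{\widehat w}$ satisfies*
$$\sup_{G\in\mathcal G}\Big\{\mathrm{BD}_g(\widehat\alpha)-\min_{h\in\mathcal H}\mathrm{BD}_g(h)\Big\}\le Cr_n^2\log^2n,\tag{6}$$
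$$\|\widehat\alpha-\alpha_0\|_2^2\le C\Big(\min_{h\in\mathcal H}\|h-\alpha_0\|_2^2+r_n^2\Big).\tag{7}$$

The proof is in Appendix E. Bounded Lipschitz functions on a compact interval have entropy of order $1/\varepsilon$. Taking $\mathcal G=\mathcal G_\kappa$ therefore adds a term of order $n^{-2/3}$ to $r_n^2$. Letting the link in $\mathcal H$ range over all $\kappa$-Lipschitz maps adds a term of the same order.

**RKHS.** For a ball of a reproducing kernel Hilbert space (RKHS) with supremum-norm entropy $O(\varepsilon^{-\tau})$, $\tau<2$, we may take $r_n^2\asymp n^{-2/(2+\tau)}+n^{-2/3}$.

**Neural networks.** Schmidt-Hieber (2020, Theorem 5 and Lemma 5) provides, for $N\le n$, sparse ReLU classes with two properties. They approximate $\nu$-Hölder balls on $[0,1]^d$ uniformly to order $N^{-\nu/d}$, and their entropy is $O(N\log n\,\{\log^2n+\log(1/\varepsilon)\})$. Taking $N\asymp n^{d/(2\nu+d)}$ gives
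$$r_n^2\asymp n^{-2\nu/(2\nu+d)}\log^3n+n^{-2/3}.$$
With one loss and one link, the last term is absent, and (7) gives the rate in Theorem 8.2 of Kato (2026). When $\nu\le d$, (6) extends that rate, up to logarithms, to all these losses at once and to misspecified models.

### 5.3 Minimax Lower Bounds

We use the functional $m(v)=Tv(X)$ with $T\in\{-1,1\}$, and we take $I=[-1,1]$. Suprema over $P$ are over laws with $|\alpha_0|\le1/2$. Infima are over all estimators with values in $I$.

**Theorem 6.** *There is a universal constant $c>0$ with the following properties.*

*(i) For $1\le p\le n$ and $\Lambda\in[1,\infty]$, some basis of at most $p$ functions satisfies*
$$\inf_{\widehat\alpha}\sup_P\mathbb E\sup_{g\in\mathcal C_\Lambda}\mathcal E_g(\widehat\alpha)\ge c\min\Big\{\sqrt{\frac pn},\ \frac{\Lambda p}{n}+\frac{\Lambda^{1/3}}{n^{2/3}}\Big\}.$$

*(ii) For every $n$, some model $\mathcal H$ with two elements satisfies*
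$$\inf_{\widehat\alpha}\sup_P\mathbb E\sup_{G\in\mathcal G_3}\Big\{\mathrm{BD}_g(\widehat\alpha)-\min_{h\in\mathcal H}\mathrm{BD}_g(h)\Big\}\ge cn^{-2/3}.$$

The proof is in Appendix F. Part (i) matches Theorem 4 in $n$, $p$, and $\Lambda$, up to the logarithm. For a two-element model and one loss, Theorem 5 gives the rate $1/n$ up to logarithms. The term $n^{-2/3}$ in part (ii) is therefore the cost of covering all losses.

## 6 Conclusion

Automatic covariate balancing does not require a commitment to one loss and one link. A single fit can balance the basis and compete with every generalized Riesz regression under that regression's own divergence, at a rate that is optimal up to a logarithm.

Two questions remain. We do not give a polynomial-time algorithm for the fixed points. Also, Theorems 2–5 use Assumption 1, so derivative functionals are covered only by Theorem 1.

## A Related Work

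**Riesz regression and balancing.** Sugiyama et al. (2012), Hines & Miles (2025), and Kato (2026) study Bregman objectives with a fixed generator. The duality with balancing appears in Zhao (2019) and Bruns-Smith et al. (2025). Han & Ding (2026) prove efficiency for the least-squares weights with a growing basis. Decompositions such as (4) are standard; see Hirshberg & Wager (2021).

Several methods protect against a wrong link. Han & Wang (2013) combine finitely many propensity models, Qin et al. (2019) fit a monotone single-index propensity score, and van der Laan et al. (2024) calibrate Riesz representers isotonically. These works do not give oracle inequalities over the matching models of all divergences.

**Omniprediction.** Gopalan et al. (2023) showed that calibration together with moment matching controls all matching losses. Gollakota et al. (2023) applied this to single-index models. The left side of (3) is the Riesz analogue of the *omnigap* of Hu et al. (2025). Updating the index and the link in turn is the idea of the Isotron (Kalai & Sastry, 2009; Kakade et al., 2011). Okoroafor et al. (2025) and Gibbs & Tibshirani (2025) obtain rates of order $n^{-1/2}$ for broad classes of losses. Our additions are the balanced single-index solution for Riesz functionals and the faster, curvature-dependent rates with their lower bounds.

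**Aggregation.** Chernov & Vovk (2009) obtain constant online regret under finitely many mixable losses at once. Choosing $\alpha_w$ so that the averaged test function vanishes follows their defensive forecasting approach. The quadratic term in our payoff plays the role of the penalty in Q-aggregation (Lecué & Rigollet, 2014), which concerns one loss. Theorem 5 gives one nonrandomized function that is good with high probability for a nonparametric family of losses.

## B Proof of the Automatic Covariate Balancing Property

We use the Kakutani–Fan–Glicksberg theorem (Glicksberg, 1952). It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

### B.1 Proof of Theorem 1

Fix $u_*\in U$. By Legendre duality, $\widehat{\mathrm{BD}}_g(\alpha_{G,\beta})$ equals, up to a term free of $\beta$,
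$$L_G(\beta)=P_n\int_{u_*}^{\phi^\top\beta}G^{-1}(u)\,du-P_nm(\phi^\top\beta).$$
This function is convex in $\beta$. It is jointly continuous on $\mathcal G\times\mathcal K$, because inverses of converging increasing homeomorphisms converge locally uniformly.

On $\mathcal G\times\mathcal K$, consider the correspondence
$$(G,\beta)\mapsto\operatorname*{arg\,min}_{\widetilde G\in\mathcal G}\widehat B_{\alpha_{G,\beta}}\big(\widetilde G(\alpha_{G,\beta})\big)\ \times\ \operatorname*{arg\,min}_{\widetilde\beta\in\mathcal K}\big\{L_G(\widetilde\beta)+J(\widetilde\beta)\big\}.$$
The first objective is linear in $\widetilde G$, and it is jointly continuous by (b). Hence the values are nonempty and convex, and the graph is closed. Let $(\widehat G,\widehat\beta)$ be a fixed point.

By (a), $\widehat\beta$ solves (2) over all of $\Theta$. Differentiating along the segment from $\widehat\beta$ to $\beta$ and using convexity of $J$ gives
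$$\widehat B_{\widehat\alpha}\big(\phi^\top(\beta-\widehat\beta)\big)\le J(\beta)-J(\widehat\beta)\qquad(\beta\in\Theta).$$
This proves (i).

Since $\widehat G(\widehat\alpha)=\phi^\top\widehat\beta$, the first component of the fixed point gives $\widehat B_{\widehat\alpha}(\phi^\top\widehat\beta-G(\widehat\alpha))\le0$ for all $G\in\mathcal G$. Adding the two inequalities yields
$$\widehat B_{\widehat\alpha}\big(\phi^\top\beta-G(\widehat\alpha)\big)\le J(\beta)-J(\widehat\beta).\tag{8}$$
Part (ii) follows from (8) and (1) with $h=\alpha_{G,\beta}$. ∎

### B.2 Proof of Theorem 2

We may assume that the $\phi_j$ are linearly independent. Take $U=[-1,1]$ and $J=0$, so that $\Theta$ is compact. For large $j$, let $\mathcal G^{(j)}$ be the set of increasing bijections $I\to U$ with slopes in $[1/j,j]$. These sets are nonempty, compact, convex, and increasing in $j$.

Theorem 1 applies with $\mathcal K=\Theta$. By (8), it gives $\alpha_j=G_j^{-1}(\phi^\top\beta_j)$ with
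$$\widehat B_{\alpha_j}\big(u-G(\alpha_j)\big)\le0\qquad(u\in V_1,\ G\in\mathcal G^{(j)}).\tag{9}$$

Let $\mathcal S$ be the finite set of points $X_i$ and $X_i^{(k)}$. Pass to a subsequence along which $\alpha_j$ converges on $\mathcal S$ and the weak ordering of $\mathcal S$ by $\phi^\top\beta_j$ is constant. Let $\widehat\beta$ be any $\beta_j$ in this subsequence. On each branch of $\mathcal S$, the limit is a nondecreasing function of $\phi^\top\widehat\beta$. Extend that function to a nondecreasing $\widehat\rho\colon\mathbb R\to I$.

Inequality (9) involves only values on $\mathcal S$. By continuity, it holds for $\widehat\alpha$ and every $G\in\bigcup_j\mathcal G^{(j)}$.

Now let $G\colon I\to[-1,1]$ be any nondecreasing map. Let $\overline G$ agree with $G$ in the interior of $I$, with $\overline G(\min I)=-1$ and $\overline G(\max I)=1$. On the finite set $\widehat\alpha(\mathcal S)$, the map $\overline G$ is a limit of increasing piecewise linear bijections. Hence $\widehat B_{\widehat\alpha}(u-\overline G(\widehat\alpha))\le0$. Moreover,
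$$\overline G(\widehat\alpha)-G(\widehat\alpha)=\sum_l\big(b_l^+\mathbb 1_{S_l^+}-b_l^-\mathbb 1_{S_l^-}\big)$$
for some $b_l^\pm\in[0,2]$. This proves (3).

Taking $G=0$ and using both $u$ and $-u$ gives (i). Taking $u=G(h)$ and using (1) gives (ii). The last assertion is Lemma 2(a) when $e_n\le1$. It is trivial otherwise, because $\Delta(\widehat\alpha)\le C$. ∎

## C Preliminary for the Convergence Rate Analysis

We use symmetrization, contraction, Dudley's entropy bound, Sudakov's minoration, Gaussian concentration, and Talagrand's inequality in their standard forms (Boucheron et al., 2013). The last states that, for a class bounded by $b$ with $PF^2\le\sigma^2$, with probability at least $1-e^{-z}$,
$$\sup_F|(P_n-P)F|\le C\Big(\mathbb E\sup_F|(P_n-P)F|+\sigma\sqrt{z/n}+bz/n\Big).\tag{10}$$

Let $Q_n$ be the uniform distribution on the $N=(K+1)n$ points $X_i$ and $X_i^{(k)}$, counted with multiplicity. Let $\mathcal N$ denote a covering number. Our upper bounds are trivial for bounded $n$, so we take $n$ large.

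**Lemma 1.** *Let $\mathcal F$ be bounded by a constant. Suppose that $\log\mathcal N(\varepsilon,\mathcal F,L_2(P_n))\le H(\varepsilon)$ for every sample, with $H$ nonincreasing. Put*
$$\mathcal J(\sigma)=n^{-1/2}\int_0^\sigma\sqrt{H(\varepsilon)+\log n}\,d\varepsilon,$$
*and let $r>0$ satisfy $\mathcal J(r)\le r^2$. With probability at least $1-n^{-2}$, all $F\in\mathcal F$ satisfy*
$$|(P_n-P)F|\le C\mathcal J(\|F\|_2\vee r)\le Cr(\|F\|_2+r).$$

*Proof.* This is the usual localization argument. The ratio $\mathcal J(\sigma)/\sigma$ is nonincreasing. Hence $\mathcal J(\sigma)\le r\sigma$ for $\sigma\ge r$. Also $r^2\ge\log n/n$.

For $\sigma\ge r$, let $R$ be the expected Rademacher supremum over $\{F:\|F\|_2\le\sigma\}$. Symmetrization and contraction give $\mathbb E\sup P_nF^2\le\sigma^2+CR$ on this set. Dudley's bound and Jensen's inequality then give
$$R\le C\mathcal J\big(\sqrt{\sigma^2+CR}\big)\le C\mathcal J(\sigma)\sqrt{1+CR/\sigma^2}.$$
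Since $\mathcal J(\sigma)\le\sigma^2$, it follows that $R\le C\mathcal J(\sigma)$. Apply symmetrization and (10), with $z=C\log n$, at the $O(\log n)$ relevant values $\sigma=2^jr$. ∎

Replacing $H(\varepsilon)$ by $CH(\varepsilon/C)$ changes $\mathcal J$ and $r$ only by constant factors. We use this without further comment.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold and $e_n\le1$. With probability at least $1-1/n$, every loss-free Riesz fit satisfies:*

*(a) $\Delta(\widehat\alpha)\le Ce_n$;*

*(b) for every $t=u-G(\widehat\alpha)$ as in (3),*
$$B_{\widehat\alpha}(t)\le C\Big(\|t\|_2\sqrt{e_n}+\sqrt{\|t\|_2/n}+e_n+n^{-2/3}\Big);$$

*(c) $|(P_n-P)(\widehat\alpha-\alpha_0)^2|\le C\sqrt{e_n}$.*

*Proof.* The ordering of $N$ points by $\phi^\top\beta$ is determined by the signs of at most $N^2$ linear forms in $\beta$. There are therefore at most $(2N^2+1)^p$ such weak orderings.

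(a) Each set $S=S_l^+$ is the intersection of a branch with a set $\{\phi^\top\beta>c\}$ or $\{\phi^\top\beta\ge c\}$. The functions $F=m(\mathbb 1_S)-(\max I)\mathbb 1_S$ thus have empirical entropy at most $Cp\log n$. Assumption 1 gives $PF^2\le CP(S)$, and Assumption 2 gives $PF\le-\eta P(S)$. By Lemma 1,
$$\widehat B_{\widehat\alpha}(\mathbb 1_S)=P_nF\le-\eta P(S)+C\sqrt{P(S)e_n}+Ce_n\le C'e_n.$$
The lower endpoint is treated in the same way.

(b) Let $\mathcal M$ be the class of functions $\rho(\phi^\top\beta)$ with $\rho$ nondecreasing and bounded by a fixed large constant. It contains $u$, $\widehat\alpha$, and $G(\widehat\alpha)$. Bounded monotone functions on the line have $L_2$ entropy at most $C/\varepsilon$ under every probability measure (van der Vaart & Wellner, 1996, Theorem 2.7.5). Applying this to each ordering and each branch gives
$$\log\mathcal N(\varepsilon,\mathcal M,L_2(Q_n))\le C(p\log n+1/\varepsilon).$$

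By Assumption 1, the same bound holds in $L_2(P_n)$ for the functions $F=m(t)-\alpha t$ with $\alpha\in\mathcal M$ and $t\in\mathcal M-\mathcal M$. These functions satisfy $\|F\|_2\le C\|t\|_2$. Lemma 1 applies with
$$\mathcal J(\sigma)\le C\big(\sigma\sqrt{e_n}+\sqrt{\sigma/n}\big),\qquad r^2=C(e_n+n^{-2/3}).$$
By (3), $B_{\widehat\alpha}(t)\le\Delta(\widehat\alpha)+(P-P_n)F$. Combining this with (a) proves (b).

(c) Apply Lemma 1 to $\{(\alpha-\alpha_0)^2:\alpha\in\mathcal M\}$, which obeys the same entropy bound. ∎

## D Proof of Theorem 4

For a normalized $g$ and $h\in\mathcal H_g$, put $t=G(h)-G(\widehat\alpha)$, so that $|t|\le2$. By (1),
$$\mathrm{BD}_g(\widehat\alpha)-\mathrm{BD}_g(h)=B_{\widehat\alpha}(t)-PD_g(\widehat\alpha\mid h).$$
This is at most a constant, so we may assume $e_n\le1$ and work on the event of Lemma 2. Since $D_g\ge0$, part (b) gives the bound $C\sqrt{e_n}$.

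Now let $G$ be $\Lambda$-Lipschitz. For $z$ between $h$ and $\widehat\alpha$, we have $|G(z)-G(h)|\ge(|t|-\Lambda|z-\widehat\alpha|)_+$. Also $|h-\widehat\alpha|\ge|t|/\Lambda$. Integrating over $z$ gives $D_g(\widehat\alpha\mid h)\ge t^2/(2\Lambda)$.

With $\sigma=\|t\|_2$, the excess risk relative to $h$ is therefore at most
$$C\sigma\sqrt{e_n}+C\sqrt{\sigma/n}-\frac{\sigma^2}{2\Lambda}+C(e_n+n^{-2/3}).$$
Split the negative term equally between the first two terms and maximize each part over $\sigma$. The maxima are at most $C\Lambda e_n$ and $C\Lambda^{1/3}n^{-2/3}$. Since $\Lambda\ge1$, they absorb the last term. The event does not depend on $g$, $h$, or $\Lambda$. ∎

## E Proof of Theorem 5

Write $r=r_n$. We may assume $r\le1$.

### E.1 Existence and a Basic Inequality

The probability measures on $\Omega$ form a weakly compact convex set. The value $\alpha_w(x)$ lies in $I$ and is continuous in $w$. By Assumption 1, $S$ is jointly continuous. Map $w$ to the set of measures supported on the maximizers of $S(\cdot,\cdot\,;w)$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point $\widehat w$.

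By the definition of $\alpha_w$, the function $\int\{G(h)-G(\alpha_w)\}\,dw$ is identically zero. For every $(G,h)\in\Omega$, we therefore have
$$S(G,h;\widehat w)\le\int S(\cdot,\cdot\,;\widehat w)\,d\widehat w=-\tfrac14\int P_n(\widetilde h-\widehat\alpha)^2\,d\widehat w(\widetilde G,\widetilde h).$$

For general $w$, define
$$q_{w,h}=\int(\widetilde h-h)^2\,dw,\qquad t=G(h)-G(\alpha_w),\qquad F_{G,h,w}=m(t)-\alpha_wt-\tfrac12(h-\alpha_w)^2 .$$
Since $(\widetilde h-\widehat\alpha)^2\ge\frac12(\widetilde h-h)^2-(h-\widehat\alpha)^2$, the previous display gives
$$P_nF_{G,h,\widehat w}\le-\tfrac18P_nq_{\widehat w,h}.\tag{11}$$
The slopes of $G$ are at least one, so (1) gives
$$\mathrm{BD}_g(\widehat\alpha)-\mathrm{BD}_g(h)\le PF_{G,h,\widehat w}.\tag{12}$$

We also use the function
$$\delta_{w,h}=G_w(\alpha_w)-G_w(h)=\int\big\{\widetilde G(\widetilde h)-\widetilde G(h)\big\}\,dw,$$
which is linear in $w$. It satisfies
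$$|\alpha_w-h|\le|\delta_{w,h}|\le\kappa\sqrt{q_{w,h}}.\tag{13}$$

### E.2 Upper Bound Using Empirical Process Arguments

**Step 1: comparison of norms.** Apply Lemma 1 to the functions $(\widetilde h-h)^2$, evaluated at $X$ and at each $X^{(k)}$. Then integrate with respect to $w$. Outside an event of probability $Cn^{-2}$, all $w$ and $h$ satisfy
$$P_nq_{w,h}\ge\tfrac12Pq_{w,h}-Cr^2,\qquad Q_nq_{w,h}\le C(Pq_{w,h}+r^2).\tag{14}$$

**Step 2: entropy of the mixtures.** Fix a sample satisfying (14), with evaluation points $x_1,\dots,x_N$. Let $Z(f)=N^{-1}\sum_i\zeta_if(x_i)$, where the $\zeta_i$ are independent standard normal variables.

The class $\mathcal D=\{\widetilde G(\widetilde h)-\widetilde G(h)\}$ contains zero and has entropy at most $CH(\varepsilon/C)$. For $s\ge r$, Dudley's bound gives
$$\mathbb E_\zeta\sup\big\{|Z(f)|:f\in\mathcal D,\ \|f\|_{L_2(Q_n)}\le s\big\}\le Crs.$$
Apply Gaussian concentration at the $O(\log n)$ dyadic values of $s$, and use $r^2\ge\log n/n$. This gives
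$$\mathbb E_\zeta\Gamma\le Cr,\qquad \Gamma=\sup_{f\in\mathcal D}\frac{|Z(f)|}{\|f\|_{L_2(Q_n)}+r}.$$

For $r\le\sigma\le C$, let $\mathcal D_\sigma=\{\delta_{w,h}:Pq_{w,h}\le\sigma^2\}$. On this class, linearity, Jensen's inequality, and (14) give
$$|Z(\delta_{w,h})|\le\Gamma\big(\kappa\sqrt{Q_nq_{w,h}}+r\big)\le C\Gamma\sigma.$$
Sudakov's minoration now yields
$$\log\mathcal N(\varepsilon,\mathcal D_\sigma,L_2(Q_n))\le Cn\sigma^2r^2/\varepsilon^2.$$

**Step 3: the loss class.** Let $\mathcal F_\sigma=\{F_{G,h,w}:Pq_{w,h}\le\sigma^2\}$. The identity $G_w(\alpha_w)=G_w(h)+\delta_{w,h}$ gives
$$|\alpha_w-\alpha_{w'}|\le|\delta_{w,h}-\delta_{w',h'}|+2\|G_w-G_{w'}\|_\infty+\kappa\|h-h'\|_\infty .$$
Here $G_w\in\mathcal G$, because $\mathcal G$ is compact and convex. Covering $G$, $G_w$, $h$, and $\delta_{w,h}$ separately gives
$$\log\mathcal N(\varepsilon,\mathcal F_\sigma,L_2(P_n))\le CH(\varepsilon/C)+Cn\sigma^2r^2/\varepsilon^2 .$$

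By (13) and (14), $\mathcal F_\sigma$ has radius at most $C\sigma$ in both $L_2(P)$ and $L_2(P_n)$. Dudley's bound, truncated at $1/n$, shows that its conditional Rademacher average is at most $C\sigma r\log n$. The class is uniformly bounded, so samples violating (14) add at most $Cn^{-2}$ to the expectation.

Apply symmetrization and (10) at dyadic values of $\sigma$. Outside an event of probability $n^{-2}$, all $G$, $h$, and $w$ satisfy
$$|(P_n-P)F_{G,h,w}|\le Cr\log n\,\big(\sqrt{Pq_{w,h}}+r\big).\tag{15}$$

### E.3 Completion of the Proof

Put $\sigma^2=Pq_{\widehat w,h}$. Combining (11), (12), (14), and (15) gives
$$\mathrm{BD}_g(\widehat\alpha)-\mathrm{BD}_g(h)\le Cr(\sigma+r)\log n-\sigma^2/16\le C'r^2\log^2n.$$
This proves (6).

For (7), take $G=G_{\widehat w}$ in (11), and write $\delta=\delta_{\widehat w,h}$. Then $t=-\delta$ and $(h-\widehat\alpha)t\ge(h-\widehat\alpha)^2$. It follows that
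$$\tfrac18P_nq_{\widehat w,h}\le P_n[m(\delta)-h\delta].$$
Apply Lemma 1 to $\{m(f)-hf:f\in\mathcal D,\ h\in\mathcal H\}$ and integrate with respect to $\widehat w$. Outside a further event of probability $n^{-2}$, the right side is at most
$$P[(\alpha_0-h)\delta]+Cr(\sigma+r)\le\kappa\sigma\|\alpha_0-h\|_2+Cr(\sigma+r).$$
Together with (14), this gives $\sigma^2\le C(\|\alpha_0-h\|_2^2+r^2)$. Finally, (13) gives $\|\widehat\alpha-h\|_2\le\kappa\sigma$, and (7) follows. ∎

## F Proof of Theorem 6

We use Assouad's method. Let $X$ be uniform on $\{1,\dots,k\}$, and let
$$\alpha_0(j)=c_j+As_j,\qquad s\text{ uniform on }\{-1,1\}^k.$$
In each construction below, $|\alpha_0|\le1/2$ and $A\le\frac1{16}\sqrt{k/n}$.

If two sign vectors differ in one coordinate, the KL divergence between the corresponding sample laws is at most $16nA^2/(3k)$. By Pinsker's inequality, their total variation distance is at most $1/8$. Averaging over $s$, every estimator therefore satisfies, for each $j$,
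$$\Pr\big(s_j(\widehat\alpha(j)-c_j)\le0\big)\ge\tfrac7{16},\qquad\mathbb E\big(\widehat\alpha(j)-\alpha_0(j)\big)^2\ge\tfrac78A^2.\tag{16}$$
The second bound uses $(b-A)^2+(b+A)^2\ge2A^2$. On the event in the first bound, convexity gives $D_g(\alpha_0(j)\mid\widehat\alpha(j))\ge D_g(\alpha_0(j)\mid c_j)$.

### F.1 Proof of Part (i)

The classes $\mathcal C_\Lambda$ increase with $\Lambda$, and the claimed bound is constant for $\Lambda\ge\sqrt n$. We may therefore assume $\Lambda\le\sqrt n$.

**The dimension term.** Take $k=p$, the indicator basis, $c_j=0$, and $A=\frac1{16}\sqrt{p/n}$. Let $G(a)$ be $\Lambda a$ clipped to $[-1,1]$. Then $g\in\mathcal C_\Lambda$ and $\alpha_0\in\mathcal H_g$, so $\mathcal E_g(\widehat\alpha)=PD_g(\alpha_0\mid\widehat\alpha)$. Also $D_g(\pm A\mid0)\ge\frac12\min\{\Lambda A^2,A\}$. By (16), the expected excess risk is at least $c\min\{\Lambda p/n,\sqrt{p/n}\}$.

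**The link term.** Take
$$k=\big\lceil(n/\Lambda^2)^{1/3}\big\rceil,\qquad A=\frac1{16\Lambda k},\qquad c_j=4Aj,\qquad\phi(j)=j.$$
Let $G_s$ interpolate linearly between the points
$$(0,0),\qquad\Big(\alpha_0(j),\frac{j}{8k}\Big)\ \ (1\le j\le k),\qquad\Big(4A(k+1),\frac{k+1}{8k}\Big),$$
and let it be constant beyond them. Consecutive abscissae differ by between $2A$ and $6A$, so the interpolating slopes lie in $[\Lambda/3,\Lambda]$.

Thus $g_s\in\mathcal C_\Lambda$, $\alpha_0\in\mathcal H_{g_s}$, and $D_{g_s}(\alpha_0(j)\mid c_j)\ge\Lambda A^2/6$. By (16), the expected excess risk is at least $c\Lambda A^2\ge c'\Lambda^{1/3}n^{-2/3}$.

The larger of the two bounds proves (i).

### F.2 Proof of Part (ii)

Take $k=\lceil n^{1/3}\rceil$, $A=1/(16k)$, and $c_j=4Aj$. Let $\mathcal H=\{h_+,h_-\}$ with $h_\pm(j)=c_j\pm A/2$. Define $G_\pm\in\mathcal G_3$ to have slope $2\pm s_j$ on $[c_j-A,c_j+A]$ and slope $2$ elsewhere.

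The average of $G_+$ and $G_-$ has slope $2$ everywhere. Hence, for any estimator,
$$\tfrac12\sum_\pm PD_{g_\pm}(\alpha_0\mid\widehat\alpha)=\|\widehat\alpha-\alpha_0\|_2^2 .$$
At each $j$, one candidate has error $A/2$ under curvature $3$, and the other has error $3A/2$ under curvature $1$. Therefore
$$\tfrac12\sum_\pm PD_{g_\pm}(\alpha_0\mid h_\pm)=\tfrac12\Big\{\tfrac32\big(\tfrac A2\big)^2+\tfrac12\big(\tfrac{3A}2\big)^2\Big\}=\tfrac34A^2 .$$
By (16), the larger of the two excess risks has expectation at least $(\frac78-\frac34)A^2\ge cn^{-2/3}$. ∎
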